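\documentclass[acmsmall,nonacm]{acmart}

\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{enumitem}

\newtheorem{algo}{Algorithm}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title[Dynamic Thresholds is Constant-Competitive on Poisson Bursts with Large Buffers]{
  The Dynamic Thresholds Policy for Online Buffer Sharing is Constant-Competitive on Poisson Bursts with Large Buffers
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  In online buffer sharing, the $n$ output ports of a switch store their packets in a common buffer of size $B$, and every port sends one packet per time unit.
  A policy irrevocably accepts or rejects each arriving packet and tries to maximize the throughput.
  In the worst case, the Harmonic policy has a logarithmic competitive ratio and the Dynamic Thresholds policy (DT) a polynomial one.
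  Switches nevertheless run DT, and Addanki et al.\ (2025) showed that Harmonic can be made equally cheap per packet.

  We prove that the ranking of the two policies reverses on random bursty traffic.
  Let every port receive an independent Poisson stream of bursts, where a burst brings at least two packets in each of its time slots except possibly the first and the last.
  Sizes, durations and shapes follow arbitrary, unknown, port-dependent distributions with finite mean size.
  For every fixed parameter of DT and every fixed $\eta>0$, if $B\ge n^{2+\eta}$, then the long-run throughput of DT is within a constant factor of the offline optimum.
  The exponent $2$ cannot be lowered, and Harmonic loses a factor $1+\ln n$ on the same class of traffic.

  We also give a different policy, with two checks per packet, that is constant-competitive for all $n$ and $B$ whenever the ports receive independent stationary traffic, with arbitrary correlations over time.
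  It can be combined with any other policy so that the worst-case ratio of the latter grows by a factor of at most $3$.
\end{abstract}

\maketitle

\section{Introduction}

A switch has $n$ output ports and one buffer with room for $B$ packets.
Time is divided into slots $t=1,2,\dots$, and the buffer is initially empty.
During a slot, packets arrive one at a time, each addressed to a port.
An online policy must accept or reject a packet immediately.
An accepted packet joins the FIFO queue of its port and cannot be evicted.
At the end of the slot, every non-empty queue transmits one packet.
The goal is to accept as many packets as possible without exceeding the buffer.

The standard policy in commodity switches~\cite{abm,occamy} is due to Choudhury and Hahne~\cite{dt}.
It has one parameter, a constant $\alpha>0$.

\begin{algo}[Dynamic Thresholds, DT]
  Accept a packet for port $i$ if and only if $q_i<\alpha F$, where $q_i$ is the current length of queue $i$ and $F$ is the current free space in the buffer.
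\end{algo}

Worst-case analysis advises against this choice.
The competitive ratio of DT is $\Omega(\sqrt{n/\log n})$ (see~\cite{hkm} and~\cite[Section~2.2]{credence}).
Kesselman and Mansour~\cite{km} obtain the ratio $2+\ln n$ with the Harmonic policy, which lets the $j$ longest queues hold at most $\frac{B}{1+\ln n}(1+\frac12+\dots+\frac1j)$ packets for every $j$.
They also prove a lower bound of $\Omega(\log n/\log\log n)$ for all deterministic policies.
Recently, Addanki, Dallot, Kellerhals, Pacut and Schmid~\cite{simple} simplified the analysis of Harmonic and gave a variant that, like DT, makes a constant number of threshold checks per packet.
If the cost per packet does not separate the two policies, it is natural to ask whether DT has a throughput guarantee that Harmonic lacks.

Earlier work on random traffic does not answer this question.
The classical papers study static sharing rules and optimal policies for Poisson arrivals of single packets~\cite{irland,kk,fg,cidon}.
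DT itself has been examined through calculations for specific load scenarios and through experiments~\cite{dt,abm,occamy}.
We know of no earlier constant-factor guarantee for DT against the offline optimum on a general class of bursty traffic.

In this work, we prove such a guarantee.
For random traffic, the \emph{throughput} $\tau$ of a policy is the lower limit, as $T\to\infty$, of $1/T$ times the expected number of packets that it accepts in the first $T$ slots.
We write $\opt$ for the corresponding upper limit for the offline optimum, which knows all arrivals in advance.
The policy is \emph{$\rho$-competitive on the traffic} if $\opt\le\rho\tau$.

\begin{definition}[Burst traffic]
  A \emph{burst} is a finite, non-empty sequence of packets for one port whose arrival slots form an interval, with at least two packets in every slot of the interval except possibly the first and the last.
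  Its \emph{size} $s$ is its number of packets, and its \emph{shape} lists their arrival times relative to the beginning of its first slot.
  In \emph{burst traffic}, each port $i$ has a measure $\nu_i$ on shapes with $\int s\,d\nu_i<\infty$.
  The bursts that start at port $i$ in slot $t\in\mathbb Z$ form a Poisson process with intensity $\nu_i$, independently for all $i$ and $t$.
  The switch sees the packets that arrive from slot $1$ on.
  Ties between bursts are broken by independent uniform labels, which we regard as part of the shape.
\end{definition}

This class contains single packets, instantaneous batches, long periods of overload with heavy-tailed durations, and all their mixtures.
Ports may differ from each other, and their loads are unrestricted.

\begin{theorem}
  \label{th:main}
  For all $\alpha>0$ and $0<\eta\le1$ there is a constant $\rho$ such that, for all $n$, all $B$ and every burst traffic, the throughput of DT satisfies
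  \[
    \tau\ \ge\ \frac1\rho\,\min\Bigl\{\opt,\ \frac{B}{n^{1+\eta}}\Bigr\}.
  \]
  In particular, as $\opt\le n$, DT is $\rho$-competitive on every burst traffic if $B\ge n^{2+\eta}$.
\end{theorem}

In Section~\ref{sec:limits} we show that Harmonic loses a factor $1+\ln n$ on burst traffic however large the buffer is, and that DT needs $B=\Omega(n^2)$ for a constant ratio when $B\ge n$.
In Section~\ref{sec:stationary} we give a second policy that is constant-competitive for all $n$ and $B$, assuming only that the ports are independent and stationary.
We do not know whether DT is constant-competitive on this wider class when the buffer is large.
Our constants are very large, and we have not tried to optimize them.

The difficulty in Theorem~\ref{th:main} is that a rare moment with much free space can admit a few long queues, which then block the buffer for a long time.
We use a quadratic potential to show that this can happen only if ports release space faster than new bursts claim it.
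To compare these two rates, we show that DT is monotone in $B$ and that one packet changes its state by at most one unit.
Monotonicity also lets us analyze DT with a smaller buffer whose size suits the traffic.

\section{Basic Properties of Dynamic Thresholds}

We fix $\alpha$, $n$, $B$ and a burst traffic, and we put $a=1+\alpha$ and $\gamma=\alpha/a$.
In this section and the next, $\tau$ is the throughput of DT with buffer $B$, while we run DT with some buffer $b\le B$.
Its \emph{state} is the vector $(q_1,\dots,q_n,F)$, whose entries sum to $b$.
We write $q_i(t)$ and $F(t)$ for their values \emph{after the arrivals and before the transmissions} of slot $t$.
Let $Q(t)=b-F(t)$, and let $k(t)$ be the number of ports with $q_i(t)>0$.

Our first lemma applies the basic coupling of attractive particle systems~\cite{cocozza}, with the free space as an additional site.

\begin{lemma}
  \label{lem:coupling}
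  The following hold for every packet sequence.
  \begin{enumerate}[label=(\alph*)]
  \item At all times, every queue is at most as long with buffer $b$ as with buffer $B$.
  \item Inserting $j$ packets into the sequence changes each entry of the state by at most $j$ at all times.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For two states $x$ and $x'$, let $d(x,x')=\sum_u(x_u-x'_u)^+$.
  Apply the same event to both, either an arrival or a transmission attempt at one port $i$.
  In each state, the event does nothing or moves one unit from an entry $u$ to an entry $v$.
  We claim that neither $d(x,x')$ nor $d(x',x)$ increases.
  Their difference is constant, so it suffices to check one of them.

  This is clear if both states move or neither does, so suppose that only $x$ moves.
  For an arrival, $q_i<\alpha F$ and $q'_i\ge\alpha F'$ imply $F>F'$ or $q_i<q_i'$.
  For a transmission, $q_i>0=q'_i$.
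  In both cases $x_u>x'_u$ or $x_v<x'_v$, so $d(x,x')$ changes by $\ind[x_v\ge x'_v]-\ind[x_u>x'_u]\le0$.

  Part (a) follows because $d$ is initially $0$.
  Part (b) follows because an inserted packet raises each of the two distances by at most $1$.
\end{proof}

Fix a sequence of horizons $T$ along which the lower limit defining $\tau$ is attained.
For a bounded process $Z$, let $\avg{Z}$ be the limit of $\frac1T\sum_{t\le T}\E Z(t)$ along this sequence.
We use only countably many processes, so after passing to a subsequence all these limits exist.
The average number of packets accepted per slot is $\avg k$, and Lemma~\ref{lem:coupling}(a) gives $\avg{k}\le\tau$ for every $b\le B$.

\begin{definition}[Demand]
  For $x\ge0$, let
  \[
    g_i(x)=\int\min\{s,x\}\,d\nu_i,\qquad
    G(x)=\sum_i\min\{g_i(x),1\},\qquad
    H(x)=\int_0^x\bigl(G(x)-G(y)\bigr)\,dy .
  \]
\end{definition}

The function $G$ is concave and non-decreasing, with $G(0)=0$ and $G\le n$.
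Since $H(x)=\int_0^x yG'(y)\,dy$, the function $H$ is non-decreasing and $H(Dx)\le D^2H(x)$ for $D\ge1$.
We write $\Lambda_i(j)=\nu_i(s\ge j)$, so that $g_i(x)\le\sum_{1\le j<x+1}\Lambda_i(j)$.

A \emph{scale} is a power of two that is at least $16$.
Given a scale $\ell$, a burst is \emph{short} if $s\le\ell$ and \emph{long} otherwise.
The \emph{index} of a packet is its rank in its burst, and \emph{tail} packets are those of index greater than $\ell$.
The \emph{window} of slot $t$ consists of the $w=\ell/4$ slots ending with $t$.
We use two indicators, both determined by the traffic of port $i$:
\begin{itemize}
\item $c_i(t)=1$ if at least two tail packets arrive at port $i$ in slot $t$;
\item $L_i(t)=1$ if $c_i(t)=0$ and a long burst of port $i$ has a packet in the window of $t$.
\end{itemize}
Let $c(t)=\sum_ic_i(t)$ and $U(\ell)=\E\,c(t)$.
A long burst can cause $L_i(t)=1$ only in the at most $\ell/2+1$ slots that contain its first $\ell$ packets, in its last slot, and in the following $w-1$ slots.
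These are at most $\ell$ slots, so
\begin{equation}
  \label{eq:long}
  \E L_i(t)\le\ell\,\nu_i(s>\ell).
\end{equation}

\begin{lemma}
  \label{lem:opt}
  For every scale $\ell$, we have $\opt\le G(\ell)+U(\ell)+4B/\ell$.
  If $\ell\ge4B$, the last term can be omitted.
\end{lemma}

\begin{proof}
  A packet accepted at position $j$ of its queue occupies the buffer at the end of $j$ slots.
  Hence packets accepted at positions greater than $w$ have rate at most $B/w$, and there are none if $w\ge B$.
  Any other packet transmitted by port $i$ in slot $t$ arrived in the window of $t$.
  So it belongs to a short burst, or $c_i(t)+L_i(t)=1$.
  By~\eqref{eq:long}, the rate of these packets is at most $\min\{1,\,g_i(\ell)+\E c_i(t)\}$.
  Summing over $i$ gives the claim.
\end{proof}

We need two facts about a Poisson process $\xi$ with $\sigma$-finite intensity $\lambda$.
The Mecke equation~\cite[Chapter~4]{lp} states that $\E\sum_{x\in\xi}f(x,\xi)=\int\E f(x,\xi+x)\,\lambda(dx)$ for measurable $f\ge0$, where $\xi+x$ is $\xi$ with the point $x$ added.
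Next, write $\nabla_xf=f(\xi+x)-f(\xi)$.
If $f$ and $f'$ are bounded and $\int\E[(\nabla_xf)^2+(\nabla_xf')^2]\,\lambda(dx)<\infty$, then the covariance identity of~\cite[Chapter~20]{lp} gives
\begin{equation}
  \label{eq:cov}
  \operatorname{Cov}(f,f')\le\int\|\nabla_xf\|_\infty\;\E|\nabla_xf'|\;\lambda(dx).
\end{equation}
For us, $\xi$ is the set of all bursts.

The \emph{margin} of a packet for port $i$ is the value of $\alpha F-q_i$ just before it arrives.
DT accepts exactly the packets with positive margin.
While the packets of a slot arrive, $\alpha F-q_i$ can only decrease.

\begin{lemma}
  \label{lem:margin}
  Let $f\ge0$ be non-decreasing.
  The expected sum of $f(\text{margin})$ over the packets of index $j$ that arrive at port $i$ in slot $t$ is at least
  $\Lambda_i(j)\cdot\E f\bigl(\alpha F(t)-q_i(t)-a(j-1)\bigr)$.
\end{lemma}

\begin{proof}
  For each shape of size at least $j$, exactly one starting slot puts its $j$-th packet in slot $t$.
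  Add this burst to $\xi$.
  At most $j-1$ packets have been inserted when its $j$-th packet arrives.
  By Lemma~\ref{lem:coupling}(b), the margin of this packet is at least $\alpha F(t)-q_i(t)-a(j-1)$, where $F(t)$ and $q_i(t)$ refer to $\xi$ alone.
  The Mecke equation gives the claim.
\end{proof}

It follows that if the throughput is small compared with the demand, then the free space is rarely large.

\begin{lemma}
  \label{lem:free}
  For every $b\le B$, we have $\avg{G(F)}\le2\tau/\gamma$.
  If $\tau\ge1/2$ and $x$ is a scale with $G(x)+U(x)\ge K>0$, then $\avg{\ind[F\ge x]}\le20\tau/(\gamma K)$.
\end{lemma}

\begin{proof}
  Apply Lemma~\ref{lem:margin} with $f(y)=\ind[y>0]$, sum over $i$ and $j$, and keep only the terms with $q_i(t)=0$.
  This shows that DT accepts at least $\E[G(\gamma F(t))-k(t)]$ packets in slot $t$ in expectation.
  Hence $\gamma\avg{G(F)}\le\avg{G(\gamma F)}\le2\tau$.
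  The second claim follows if $G(x)\ge K/2$.

  Otherwise $U=U(x)\ge K/2$.
  If $F(t)\ge1$, then every port with an arrival in slot $t$ has a non-empty queue, so $k(t)\ge c(t)$.
  Since $c(t)$ is a sum of independent indicators, the inequalities of Chebyshev and Markov give
  \[
    \avg{\ind[F\ge1]}\le\avg{\ind[c<U/2]}+\avg{\ind[k\ge U/2]}\le\frac{4+2\tau}{U}\le\frac{20\tau}{K}.\qedhere
  \]
\end{proof}

\section{Proof of the Competitive Ratio}

We now show the opposite: for a suitable buffer size, the free space is large for a constant fraction of the time.
The first step bounds the occupancy by the excess of the number of transmitting ports over the demand.
For a scale $\ell$, let $G_\ell(x)=\frac34G(\min\{x,\ell\})+\frac14G(x)$.

\begin{lemma}
  \label{lem:potential}
  Let $M(t)=\sum_i\min\{q_i(t),\alpha F(t)\}$.
  For every scale $\ell$ and every $b\le B$,
  \[
    \avg{Q}\le\alpha\avg{F\cdot\bigl(k-\tfrac32c\bigr)-\int_0^FG_\ell(\gamma x)\,dx}+\tfrac52\avg{M}+(\alpha n+1)\tau .
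  \]
\end{lemma}

\begin{proof}
  Consider the bounded potential $\frac\alpha2F(F+1)+\frac12\sum_iq_i(q_i-1)$.
  Every arrival lowers it by the positive part of its margin.
  Let $W(t)$ be the total decrease caused by the arrivals of slot $t$.
  The transmissions of a slot raise the potential by $\alpha Fk+\frac\alpha2k(k+1)-Q+k$.
  As $k\le n$,
  \begin{equation}
    \label{eq:balance}
    \avg Q+\avg W\le\alpha\avg{Fk}+(\alpha n+1)\tau .
  \end{equation}

  We split $W(t)$ in two parts.
  The first consists of three quarters of the contribution of each tail packet.
  It is at least
  \[
    \tfrac32\sum_ic_i(t)\bigl(\alpha F(t)-q_i(t)\bigr)^+\ge\tfrac32\alpha F(t)c(t)-\tfrac32M(t).
  \]
  In the second part, a packet of index $j$ has weight $\omega_j=\frac14+\frac34\ind[j\le\ell]$.
  Put $y_i=(\alpha F(t)-q_i(t))^+/a$, and let $\hat g_i\le1$ be the contribution of port $i$ to $G_\ell$.
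  Then $\sum_{j<x+1}\omega_j\Lambda_i(j)\ge\hat g_i(x)$.
  By Lemma~\ref{lem:margin} with $f(y)=y^+$, the expected contribution of port $i$ to the second part is at least the expectation of
  \[
    a\sum_j\omega_j\Lambda_i(j)(y_i-j+1)^+
    \ge a\int_0^{y_i}\hat g_i(x)\,dx
    \ge a\int_0^{\gamma F(t)}\hat g_i(x)\,dx-\min\{q_i(t),\alpha F(t)\}.
  \]
  The right-hand sides sum to $\alpha\int_0^{F(t)}G_\ell(\gamma x)\,dx-M(t)$.
  Inserting both parts into~\eqref{eq:balance} proves the lemma.
\end{proof}

The second step bounds $k-\frac32c$ when time is weighted by the free space.
It is essential that $G(\ell)$ appears with coefficient exactly $1$, because it has to cancel against the integral in Lemma~\ref{lem:potential}.

\begin{lemma}
  \label{lem:active}
  Let $m\le\ell$ be scales, $b\le B$, $0<\delta\le1$ and $z,x_0\ge0$.
  Put $\varphi=(F(t)-x_0)^+$ and
  \[
    \kappa=G(\ell)-\frac{U(\ell)}4+\frac{2\delta H(\ell)}m+\frac{96\,b}{\ell}+4z .
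  \]
  Then, for every slot $t>\ell$,
  \[
    \E\bigl[\varphi\cdot\bigl(k(t)-\tfrac32c(t)\bigr)\bigr]\le\kappa\,\E\varphi+2H(m)+4b\,e^{-\delta z}/\delta .
  \]
\end{lemma}

\begin{proof}
  We omit the argument $t$.
  Call port $i$ \emph{light} if $g_i(\ell)<1$, and let $n_0$ be the number of other ports.
  For $x\le\ell$, a light port contributes $\frac12\int\min\{s,x\}^2d\nu_i$ to $H(x)$, so
  \begin{equation}
    \label{eq:second}
    \sum_{i\text{ light}}\int\min\{s,x\}^2\,d\nu_i\le2H(x).
  \end{equation}

  For a light port $i$, let $I_i=1$ if, for some $v\ge1$, its short bursts bring at least $v$ packets in the $v$ slots ending with $t$.
  Thus $I_i$ indicates that a stationary queue with an unlimited buffer, fed by these bursts, transmits in slot $t$.
  This queue has load below $1$ and is therefore stable~\cite{loynes}, so $\E I_i=\int_{s\le\ell}s\,d\nu_i$.
  Define $I'_i\le I_i$ in the same way from the bursts of size at most $m$.

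  A light port with $q_i>0$ and $c_i=0$ is of one of three kinds:
  \begin{enumerate}
  \item $I'_i=1$;
  \item $X_i=1$, where $X_i$ indicates that $c_i=0$ and that $L_i=1$ or $I_i>I_i'$;
  \item $R_i=1$, where $R_i$ indicates that $q_i>0$ and $c_i=L_i=I_i=0$.
  \end{enumerate}
  Setting $I_i'=X_i=R_i=0$ for the ports that are not light, we obtain
  \begin{equation}
    \label{eq:split}
    k-\tfrac32c\le n_0+\sum_iI'_i+\sum_i\bigl(X_i-\tfrac12c_i\bigr)+\sum_iR_i .
  \end{equation}
  We treat the three sums in turn.
  For the last two we use the following fact, which holds because $0\le\varphi\le b$ and $y^+\le e^{\delta y}/\delta$.
  For a random variable $Z$ and a number $\zeta$,
  \begin{equation}
    \label{eq:tail}
    \E e^{\delta(Z-\zeta)}\le1\quad\Longrightarrow\quad\E[\varphi Z]\le(\zeta+z)\,\E\varphi+b\,e^{-\delta z}/\delta .
  \end{equation}

  \emph{First sum.}
  Adding a burst of size $s$ changes $\varphi$ by at most $s$, by Lemma~\ref{lem:coupling}(b).
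  It can change $I'_i$ only if it belongs to port $i$ and $s\le m$.
  In that case it removes no busy slot from the unlimited queue and creates at most $s$ new ones.
  By stationarity, the expected change of $I_i'$ in the fixed slot $t$, summed over all starting slots of the burst, is therefore at most $s$.
  The bursts that can affect $\varphi$ have finite total intensity, so~\eqref{eq:cov} applies and gives $\operatorname{Cov}(\varphi,I_i')\le\int_{s\le m}s^2d\nu_i$.
  With~\eqref{eq:second},
  \begin{equation}
    \label{eq:first}
    \E\Bigl[\varphi\sum_iI_i'\Bigr]\le\E\varphi\cdot\sum_i\E I_i'+2H(m).
  \end{equation}

  \emph{Second sum.}
  Let $\mu_i=\int_{s>m}\min\{s,\ell\}\,d\nu_i$ for light ports and $\mu_i=0$ for the others, and let $\mu=\sum_i\mu_i$.
  Then $\E X_i\le\mu_i$ by~\eqref{eq:long}.
  The definition of $G$ and~\eqref{eq:second} give
  \begin{equation}
    \label{eq:mu}
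    n_0+\sum_i\E I_i'+\mu=G(\ell),\qquad \mu\le2H(\ell)/m .
  \end{equation}
  The indicators $X_i$ and $c_i$ exclude each other, so
  \[
    \E e^{\delta(X_i-c_i/2)}\le1+(e^\delta-1)\mu_i-(1-e^{-\delta/2})\,\E c_i\le\exp\Bigl(\delta\bigl((1+\delta)\mu_i-\tfrac14\E c_i\bigr)\Bigr).
  \]
  They depend only on the traffic of port $i$, and the ports are independent.
  Hence~\eqref{eq:tail} applies to the second sum with $\zeta=(1+\delta)\mu-U(\ell)/4$.

  \emph{Third sum.}
  Suppose that $R_i=1$.
  Then no long burst of port $i$ has a packet in the window.
  So for every $v\le w$, the number $N_v$ of packets that arrive at port $i$ in the last $v$ slots is less than $v$.
  In particular, the uninterrupted run of transmissions of port $i$ that includes slot $t$ did not start from an empty queue within the window.
  The port thus transmits in every slot of the window, and $q_i(t-v)+N_v\ge v$ for all $v\le w$.

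  Call $v\in\{1,\dots,w-1\}$ a \emph{cut} if no burst of port $i$ has packets in both slots $t-v$ and $t-v+1$.
  A burst that occupies $d$ slots of the window excludes $d-1$ values of $v$ and brings at least $2(d-1)$ packets in the window.
  As $N_w<w$, fewer than $w/2$ values are excluded.
  So at least $w/4$ of the $3w/4$ values in $V=\{w/4,\dots,w-1\}$ are cuts.

  Let $S_{i,j}$ be the total size of the bursts of port $i$ that start in the last $j$ slots.
  These bursts have ended before slot $t$, because $N_1=0$.
  Hence $S_{i,j}\le N_j$ for $j\le w$, with equality if $j$ is a cut.
  Now define, for every port and regardless of $R_i$,
  \[
    J_{i,v}=\ind\bigl[\,S_{i,j}<j\text{ for all }1\le j\le v,\ \text{ and }\ S_{i,v}\ge v-q_i(t-v)\,\bigr].
  \]
  We have shown that $R_i\le\frac4w\sum_{v\in V}J_{i,v}$.

  Fix $v\in V$ and condition on all bursts that start in slot $t-v$ or earlier.
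  This determines the values $q_i(t-v)$.
  The indicators $J_{i,v}$ of different ports become independent, and $S_{i,1},\dots,S_{i,v}$ are partial sums of i.i.d.\ non-negative integers.
  For such sums, the ballot theorem~\cite{takacs} states that
  \[
    \Pr\bigl[S_{i,j}<j\text{ for all }1\le j\le v\bigm|S_{i,v}\bigr]=(1-S_{i,v}/v)^+ .
  \]
  So $J_{i,v}$ has conditional mean at most $q_i(t-v)/v$, and these means sum to at most $b/v\le16b/\ell$.
  Since $e^\delta-1\le2\delta$, the implication~\eqref{eq:tail} applies to $\sum_iJ_{i,v}$ with $\zeta=32b/\ell$.
  As $\frac4w|V|=3$,
  \begin{equation}
    \label{eq:third}
    \E\Bigl[\varphi\sum_iR_i\Bigr]\le(96b/\ell+3z)\,\E\varphi+3b\,e^{-\delta z}/\delta .
  \end{equation}

  To finish, multiply~\eqref{eq:split} by $\varphi$, insert~\eqref{eq:first}, the bound on the second sum and~\eqref{eq:third}, and use~\eqref{eq:mu}.
\end{proof}

It remains to choose the scales and the buffer size.

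\begin{proof}[Proof of Theorem~\ref{th:main}]
  Suppose first that $\tau<1/2$, and take $b=B$.
  Then $\avg{\ind[F=B]}>1/2$, so $G(B)\le4\tau/\gamma$ by Lemma~\ref{lem:free}.
  Let $\ell$ be the scale in $[16B,32B)$.
  DT transmits in every slot in which a packet arrives, so $1-e^{-U(\ell)}\le\tau$ and hence $U(\ell)\le2\tau$.
  Lemma~\ref{lem:opt} gives $\opt\le32G(B)+U(\ell)\le130\tau/\gamma$.
  From now on, let $\tau\ge1/2$.

  \emph{Constants.}
  Choose a power of two $D\ge2$ so large that $A:=1+16800\,a\log_2D\le D^{\eta/4}$.
  Let $\delta=D^{-3}$, and choose $z\ge0$ with $4\alpha e^{-\delta z}/\delta\le1/4$.
  Let
  \[
    \Gamma=100+4z+101D^2/\gamma,\qquad\varepsilon=\frac{\gamma}{50(4+\alpha\Gamma)} .
  \]
  These numbers depend only on $\alpha$ and $\eta$.
  We prove the theorem with $\rho=D^2/\varepsilon$, which exceeds $130/\gamma$.
  Put $K=\tau/\varepsilon\ge1$, and assume for a contradiction that
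  \begin{equation}
    \label{eq:assume}
    \opt\ge D^2K\qquad\text{and}\qquad B\ge D^2K\,n^{1+\eta}.
  \end{equation}
  In particular, $K\le n$.
  Let $x_0$ be the smallest scale with $G(x_0)+U(x_0)\ge K$, which exists by Lemma~\ref{lem:opt}.
  Either $x_0=16$, or $G(x_0)\le2G(x_0/2)\le2K$.
  For a scale $m$, let
  \[
    h(m)=H(m)+K(x_0+n),\qquad b(m)=\lceil20a\,h(m)\rceil\le21a\,h(m).
  \]
  We call $m$ \emph{good} if some scale $\ell\in[m,Dm]$ satisfies
  \begin{equation}
    \label{eq:good}
    G(Dm)-G(\ell)+U(\ell)+400\ \ge\ 400\,b(m)/\ell .
  \end{equation}
  We show that a good scale with $b(m)\le B$ leads to a contradiction, and then that such a scale exists.

  \emph{A good scale with $b(m)\le B$ is impossible.}
  Let $\ell$ satisfy~\eqref{eq:good}, run DT with buffer $b=b(m)$, and let $p=\avg{\ind[F\ge x_0]}$.
  Lemma~\ref{lem:free} gives $p\le20\varepsilon/\gamma$.
  Since $H(\ell)\le D^2H(m)\le D^2b$, the number $\kappa$ of Lemma~\ref{lem:active} satisfies
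  \[
    \kappa\le G(\ell)-U(\ell)/4+100b/\ell+4z .
  \]
  For $x\ge Dm/\gamma$, inequality~\eqref{eq:good} gives $\kappa-G_\ell(\gamma x)\le100+4z$.
  For smaller $x$, we have $\kappa-G_\ell(\gamma x)\le100b/\ell+4z+(G(\ell)-G(\gamma x))^+$.
  Hence, for all $0\le y\le b$,
  \begin{equation}
    \label{eq:integral}
    \int_0^y\bigl(\kappa-G_\ell(\gamma x)\bigr)\,dx\le(100+4z)\,b+\frac{100Db}\gamma+\frac{H(\ell)}\gamma\le\Gamma b .
  \end{equation}
  Write $F=\varphi+\min\{F,x_0\}$, and note that $\varphi=0$ unless $F\ge x_0$.
  By Lemma~\ref{lem:active}, the choice of $z$, and~\eqref{eq:integral} with $y=\varphi$,
  \[
    \alpha\avg{F\cdot\bigl(k-\tfrac32c\bigr)-\int_0^FG_\ell(\gamma x)\,dx}\le\alpha x_0\tau+\alpha p\Gamma b+2\alpha H(m)+\frac b4 .
  \]
  Moreover, $\avg M\le\alpha x_0\tau+pb$ and $\avg Q\ge b-x_0-pb$.
  We insert these bounds into Lemma~\ref{lem:potential} and use $x_0\le2\tau x_0$ and $\tau\le K$.
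  This yields
  \[
    b\le5a\,h(m)+\frac b4+p\,(4+\alpha\Gamma)\,b\le\frac b4+\frac b4+\frac{2b}5<b,
  \]
  a contradiction.

  \emph{A good scale with $b(m)\le B$ exists.}
  Let $m_j=D^jx_0$ and $r_j=h(m_j)/m_j$.
  Suppose that $m_j$ is not good.
  The failure of~\eqref{eq:good} for $\ell=Dm_j$ gives $b(m_j)>Dm_j$, and so $r_j\ge1$.
  Its failure for a scale $\ell\in[m_j,Dm_j/2]$ gives $H(2\ell)-H(\ell)\le2\ell\,(G(2\ell)-G(\ell))\le800\,b(m_j)$.
  Summing over these $\log_2D$ scales, we get
  \begin{equation}
    \label{eq:decay}
    h(m_{j+1})\le A\,h(m_j),\qquad r_{j+1}\le r_j/\sqrt D .
  \end{equation}
  Hence some $m_j$ is good.
  Let $m_{j^*}$ be the first one.
  We show that $b(m_{j^*})\le B$, using that $D\ge A^4\ge(16800a)^4$.

  If $x_0\le16n$, then $H(x_0)\le x_0G(x_0)\le32nK$.
  So $h(x_0)\le49nK$ and $r_0\le4n^2$.
  If $j^*\ge1$, then $r_{j^*-1}\ge1$ and~\eqref{eq:decay} give $D^{(j^*-1)/2}\le4n^2$, and thus $A^{j^*-1}\le(2n)^\eta$.
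  The last inequality also holds for $j^*=0$.
  By~\eqref{eq:decay} and~\eqref{eq:assume},
  \[
    b(m_{j^*})\le21a\cdot A\,(2n)^\eta\cdot49nK\le D^2Kn^{1+\eta}\le B .
  \]

  If $x_0>16n$, then $G(x_0)\le2K$ and $r_0\le4K$.
  Let $\ell'=x_0/2$ if $j^*=0$, and $\ell'=m_{j^*-1}$ otherwise.
  In the first case, $G(\ell')+U(\ell')<K$.
  In the second case, we sum the failed inequalities~\eqref{eq:good} for $\ell=m=m_j$ over $j<j^*$ and obtain
  \[
    G(\ell')+U(\ell')\le G(x_0)+8400\,a\sum_{j<j^*}r_j\le70000\,aK .
  \]
  In both cases $G(\ell')+U(\ell')\le D^2K/2$, so Lemma~\ref{lem:opt} and~\eqref{eq:assume} give $\ell'\le8B/(D^2K)$.
  Therefore
  \[
    b(m_{j^*})\le21a\,r_{j^*}m_{j^*}\le21a\cdot4K\cdot D\ell'\le672\,aB/D\le B .
  \]
  Thus~\eqref{eq:assume} is false, which proves the theorem.
\end{proof}

\section{Limits of the Two Policies on Burst Traffic}
\label{sec:limits}

We next show that Theorem~\ref{th:main} fails for Harmonic, and that its condition on the buffer is nearly the best possible.

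\begin{proposition}
  \label{prop:limits}
  For all $n$ and $B$, the following hold.
  \begin{enumerate}[label=(\alph*)]
  \item For every $\rho<1+\ln n$, there is a burst traffic on which Harmonic is not $\rho$-competitive.
  \item There is a burst traffic with $\opt\ge(1-1/e)\min\{n,B\}$ on which DT has throughput at most $2\sqrt{B/\gamma}$.
    So for fixed $\alpha$ and $B\ge n$, the ratio of DT on burst traffic is $\Omega(n/\sqrt B)$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  For (a), let a single port receive bursts of $B$ simultaneous packets at rate $\lambda$.
  Harmonic accepts at most $B/(1+\ln n)$ packets of each burst.
  An offline policy can accept a whole burst whenever the preceding $B$ slots had none, so $\opt\ge B(1-e^{-\lambda})e^{-\lambda B}$.
  Now let $\lambda\to0$.

  For (b), let every port receive bursts of $B+1$ simultaneous packets at rate $1$.
  Accepting one packet per slot, when there is one, at each of $\min\{n,B\}$ fixed ports gives the bound on $\opt$.
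  Consider a slot in which DT accepts $u_j$ packets of the $j$-th burst and $u$ packets in total.
  Let $F_j\ge\sum_{j'>j}u_{j'}$ be the free space after the $j$-th burst.
  The last packet of this burst is rejected, so its queue then has length at least $\max\{u_j,\alpha F_j\}\ge\gamma(u_j+F_j)$.
  The queue positions of the $u$ accepted packets therefore sum to at least $\frac\gamma2\sum_ju_j(u_j+F_j)\ge\gamma u^2/4$.
  A packet accepted at position $j$ stays for $j$ slots, so the long-run average of this sum is at most $B$.
  Jensen's inequality gives the claim.
\end{proof}

\section{A Policy for All Independent Stationary Traffic}
\label{sec:stationary}

We call traffic \emph{independent and stationary} if, for each port, the numbers of arrivals per slot form a stationary sequence, and the $n$ sequences are independent.
The dependence over time and the order of the packets within a slot are arbitrary.
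This includes burst traffic, stationary on-off sources of any rate, and any periodic traffic in which each port has an independent uniform phase.

On such traffic a constant ratio is possible for every buffer size.
We use a common maximum queue length, as in~\cite{irland}, and set it by Little's law from a moving average of the throughput.

\begin{algo}[The Adaptive Cap Policy]
  Keep a number $u$, initially $1$.
  Accept a packet for port $i$ if and only if the buffer is not full and $q_i<B/u$.
  After every epoch of $4B$ slots, replace $u$ by $u/2+6S/B$, where $S$ is the number of packets transmitted in the epoch.
\end{algo}

\begin{theorem}
  \label{th:cap}
  For all $n$ and $B$, the Adaptive Cap policy is $2304$-competitive on every independent and stationary traffic.
\end{theorem}

\begin{proof}
  For $\theta\in\{1,\dots,B\}$, let $N_i(t,\theta)$ be the number of arrivals at port $i$ in the $\theta$ slots starting with $t$.
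  Let $V(t,\theta)=\sum_i\min\{N_i(t,\theta),\theta\}$ and $v(\theta)=\E V(t,\theta)$.
  In these $\theta$ slots, any policy accepts at most $2V(t,\theta)$ packets at positions up to $\theta$.
  As in Lemma~\ref{lem:opt}, it follows that
  \begin{equation}
    \label{eq:optv}
    \opt\le\frac{2v(\theta)+B}\theta\qquad\text{and}\qquad\opt\le\frac{2v(B)}B .
  \end{equation}
  Let $\theta^*$ be the smallest $\theta$ with $v(\theta)\ge B$, or $\theta^*=B$ if there is none.
  Put $u^*=B/\theta^*$.

  Let $u_j$ and $S_j$ be the values of $u$ and $S$ in epoch $j$.
  The update rule gives $u_j\le48n$ and $\sum_{j\le J}u_j\le2+\frac{12}B\sum_{j\le J}S_j$.
  So the throughput of the policy is at least $\bar u/48$, where $\bar u=\liminf_J\frac1J\sum_{j\le J}\E u_j$.

  Let $Y_j$ be the average of $\min\{V(t,\theta^*)/B,1\}$ over the slots $t$ in the second quarter of epoch $j$.
  For $x_i\in[0,1]$ we have $\min\{\sum_ix_i,1\}\ge1-\prod_i(1-x_i)$, so independence gives $\E Y_j\ge1-e^{-v(\theta^*)/B}$.
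  We claim that
  \begin{equation}
    \label{eq:epoch}
    u_j\le u^*\quad\Longrightarrow\quad S_j/B\ge Y_j\cdot\max\{u_j/4,\,1/2\}.
  \end{equation}
  Let $\theta=\min\{B,\lceil B/u_j\rceil\}$, so that $\theta^*\le\theta\le2B/u_j$.
  After the first quarter of the epoch, no queue is longer than $\theta$.
  Fix a slot $t$ in the second quarter, and consider the $\theta^*$ slots starting with $t$.
  If the buffer is full at some moment in them, then its $B$ packets leave within $\theta$ slots.
  Otherwise, every port accepts all its arrivals in these slots or has queue length at least $\theta^*$ at some moment in them.
  In both cases, at least $\min\{V(t,\theta^*),B\}$ packets are transmitted in the $2\theta$ slots starting with $t$, all of which belong to the epoch.
  Summing over $t$ gives $B^2Y_j\le2\theta S_j$, which proves~\eqref{eq:epoch}.

  Suppose that $v(\theta^*)<B$, so that $\theta^*=B$ and $u^*=1$.
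  Then $u_{j+1}\ge Y_j/2$, by~\eqref{eq:epoch} if $u_j\le1$ and trivially otherwise.
  Hence $\bar u\ge v(B)/(4B)\ge\opt/8$ by~\eqref{eq:optv}.

  Suppose now that $v(\theta^*)\ge B$.
  Then $\opt\le6u^*$, by~\eqref{eq:optv} with $\theta=\theta^*-1$ if $\theta^*>1$, and by $\opt\le B$ otherwise.
  If $u_j\le u^*$, then~\eqref{eq:epoch} gives $u_{j+1}/u_j\ge(1+3Y_j)/2\ge2^{2Y_j-1}$.
  Since always $u_{j+1}/u_j\ge1/2$, every epoch satisfies
  \[
    \log_2(u_{j+1}/u_j)\ge2Y_j-1-2\cdot\ind[u_j>u^*].
  \]
  The partial sums of the left-hand side are at most $\log_2(48n)$, and $\E[2Y_j-1]\ge1-2/e>1/4$.
  So in the long run, the expected fraction of epochs with $u_j>u^*$ is at least $1/8$.
  Hence $\bar u\ge u^*/8\ge\opt/48$.
  In both cases the throughput is at least $\opt/48^2$.
\end{proof}

This guarantee can be added to any worst-case guarantee by following simulated queues, a device also used in~\cite{credence}.

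\begin{corollary}
  \label{cor:both}
  Let $B\ge2$, and let $P$ be an online policy that is $\rho$-competitive on all packet sequences with buffer $\lfloor B/2\rfloor$.
  There is an online policy with buffer $B$ that is $3\rho$-competitive on all packet sequences and $O(1)$-competitive on every independent and stationary traffic.
  Per packet, it makes only a constant number of checks more than $P$.
\end{corollary}

\begin{proof}
  Simulate $P$ and the Adaptive Cap policy on the whole input, each with buffer $\lfloor B/2\rfloor$.
  Accept a packet if and only if it increases the larger of the two simulated lengths of its queue.
  Each real queue length then always equals this maximum.
  So the buffer does not overflow, and a port transmits whenever it does so in either simulation.

  It remains to compare the optima for the two buffer sizes.
  The intervals during which an offline solution stores its packets overlap at most $B$ times, so they split into $B$ classes of disjoint intervals.
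  The $\lfloor B/2\rfloor$ largest classes contain at least a third of the packets.
  They form a feasible solution with buffer $\lfloor B/2\rfloor$, because removing packets delays no other packet.
\end{proof}

With the Harmonic policy as $P$, the combined policy keeps the logarithmic worst-case guarantee of~\cite{km,simple} up to a factor $3$, and loses only a constant factor on independent and stationary traffic.

\end{document}
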